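\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\Done}{D^{(1)}_{\to}}
\newcommand{\I}{\mathbb I}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\Tr}{Tr}

\title{Short proofs of single-letter one-way distillable entanglement for some non-degradable states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ahmed, Smith and Wu showed that a mixture of two states with orthogonal supports on Alice's side has single-letter one-way distillable entanglement, provided the one-copy quantity is additive on all tensor products of the two states. We derive this theorem in a few lines from an identity valid at every blocklength. No distillation protocol is constructed, and the identity shows that the additivity hypothesis is also necessary when the weights are positive.

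We then turn to their generalized direct sum states, whose single-letter formula was obtained from the spin alignment conjecture. For two blocks of equal dimension $d\ge3$ we prove the formula without the conjecture: the one-way distillable entanglement, and the quantum capacity of the associated channel, equal $1/d$. For the other block dimensions we give a shorter proof that still assumes the conjecture.
\end{abstract}
\tableofcontents

\section{Introduction}

Two parties who share many copies of a noisy state $\rho_{AB}$ can try to convert them into ebits, using local operations and messages from Alice to Bob. The best rate is the \emph{one-way distillable entanglement}. Devetak and Winter \cite{DW} expressed it as
\begin{equation}\label{eq:DW}
D_\to(\rho)=\lim_{n\to\infty}\frac1n\Done(\rho^{\otimes n}),
\end{equation}
where $\Done$ is a coherent information optimized over Alice's instruments. A state is \emph{single-letter} if $D_\to(\rho)=\Done(\rho)$. Degradable and antidegradable states are single-letter \cite{LDS}, as are PPT states \cite{HHH}.

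Ahmed, Smith and Wu \cite{ASW} found three further sources of such states:
\begin{enumerate}
\item[(i)] \emph{information orderings weaker than degradability},
\item[(ii)] \emph{mixtures whose components Alice can tell apart}, and
\item[(iii)] \emph{generalized direct sums, subject to the spin alignment conjecture}.
\end{enumerate}
Their main theorem \cite[Theorem III.4]{ASW} concerns (ii), and our first aim is a simpler proof of it at full strength. Our second aim is to remove the conjecture from (iii), which we achieve only in part.

\paragraph{Mechanism 1: weaker degradability}
The argument in \cite{ASW} follows earlier work on channels \cite{Watanabe,SW} and is already elementary. Proposition~\ref{prop:weak} condenses it to a statement about two tensor factors. We include it for completeness and claim no new idea.

\paragraph{Mechanism 2: orthogonal mixtures}
The proof in \cite{ASW} bounds the regularized quantity from both sides. The lower bound is proved by building a protocol, counting types and controlling errors. The upper bound is quoted from Leditzky, Datta and Smith \cite[Proposition 2.7]{LDS}, who adapted an argument of Wolf and P\'erez-Garc\'ia \cite{WPG}.

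We keep one elementary ingredient from each side: Alice may read her flag before choosing an instrument \cite{ASW}, and coherent information is convex \cite{LDS,WPG}. Together these say that $\Done$ is affine on orthogonal mixtures. The simplification is to notice that \emph{a tensor power of an orthogonal mixture is again an orthogonal mixture}. This computes $\Done(\rho^{\otimes n})$ exactly, so neither regularized bound is needed.

\smallskip
\noindent\textbf{Result (informal, Theorem~\ref{thm:main}).} A mixture with positive weights and orthogonal supports on $A$ is single-letter if and only if $\Done$ is additive on all tensor products of its components.

\paragraph{Mechanism 3: generalized direct sums}
The other theorem of \cite{ASW} (Proposition IV.3 there, restated as a theorem in the appendix) treats a state with two blocks of dimensions $d_0$ and $d_1$. It is modeled on the channels of \cite{WZ}. Its proof invokes, for arbitrarily many sites, a version of the spin alignment conjecture of \cite{platypus}. Wu and Wang \cite{WW} had used that conjecture to find the quantum capacity of the channel with $d_0=d_1$.

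Alignment is known for integer Schatten norms and for classical inputs \cite{AK}, for two sites \cite{Alhejji}, and in entropy form for three sites \cite{Mitra}. Its majorization form is false \cite{SC}. To our knowledge the general entropy form is open.

\smallskip
\noindent\textbf{Result (informal, Theorem~\ref{thm:gds}).} For $d_0=d_1=d\ge3$ the state is single-letter with $D_\to=1/d$, unconditionally. For all other $(d_0,d_1)$, \emph{assuming the conjecture}, the single-letter formula follows from the fact that conditioning reduces Shannon entropy.

\smallskip
The unconditional proof removes one site at a time. Removing a site costs a quadratic quantity, and a random measurement of that site's input pays for the excess. The two amounts are compared through Frenkel's formula for the relative entropy \cite{Frenkel}.

\medskip
\noindent\textbf{Open questions.} We have no unconditional proof for $d_0\ne d_1$ or for $d_0=d_1=2$, and we do not prove the spin alignment conjecture.

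Section~\ref{sec:prelim} collects the background. Section~\ref{sec:general} proves the main theorem and the inequality that replaces spin alignment. Section~\ref{sec:examples} applies them to explicit states. The main theorem needs only Sections~\ref{sec:D1} and~\ref{sec:mix}.

\section{Preliminary}\label{sec:prelim}

\subsection{Distillable entanglement}\label{sec:D1}
All systems are finite-dimensional. Entropies are in bits unless stated otherwise, and $h$ is the binary entropy.

An instrument is a finite family of operators $K_m:A\to A'$ with $\sum_mK_m^\dagger K_m=\I$. Its outcome is stored in a register $M$. Write $K_m\rho K_m^\dagger=\lambda_m\rho^{(m)}$ with $\rho^{(m)}$ normalized, and let $E$ purify $\rho_{AB}$. The \emph{value} of the instrument is
\begin{equation}\label{eq:value}
I(A'\rangle BM)=\sum_m\lambda_m I(A'\rangle B)_{\rho^{(m)}}=S(B|M)-S(E|M),
\end{equation}
where $I(A\rangle B)=S(B)-S(AB)$. The last equality holds because $A'BE$ is pure given $m$. The supremum of the value over all instruments is $\Done(\rho)$.

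We use two standard facts. Coherent information is convex in the state, by strong subadditivity \cite{LR}. Product instruments show that $\Done$ is superadditive, so the limit in \eqref{eq:DW} is also the supremum over $n$.

\subsection{An integral formula for the relative entropy}\label{sec:frenkel}
For $X\ge0$ and $P>0$, not necessarily normalized, put $D(X\|P)=\Tr X(\ln X-\ln P)$. Frenkel's formula \cite{Frenkel} reads, after a change of variable,
\begin{equation}\label{eq:frenkel}
D(X\|P)=\Tr(X-P)+\int_0^1\Tr(aP-X)_+\frac{da}a+\int_1^\infty\Tr(X-aP)_+\frac{da}a ,
\end{equation}
where $(\cdot)_+$ is the positive part. A half-page proof is given in \cite{YG}.

The next lemma restates properties of the $f$-divergences of Hirche and Tomamichel \cite{HT,BHT,LHC}. It is derived from \eqref{eq:frenkel} in Appendix~\ref{app:nu}.

\begin{lemma}\label{lem:nu}
Let $P>0$, and let $V$ be Hermitian with $a_0P\le V\le a_1P$. There is a positive measure $\nu=\nu_{V|P}$, depending only on $V$ and $P$ and supported in $[a_0,a_1]$, with mass $\Tr P$, first moment $\Tr V$, and the following properties.
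\begin{enumerate}
\item[(i)] If $\Delta$ is a pinching and $f$ is continuous and convex on $[a_0,a_1]$, then $\int f\,d\nu_{V|P}\ge\int f\,d\nu_{\Delta V|\Delta P}$.
\item[(ii)] If $c,s\in\mathbb R$ and $cP+sV\ge0$, then $D(cP+sV\|P)=\int(c+su)\ln(c+su)\,d\nu(u)$.
\item[(iii)] For $k=2,3$, $\displaystyle\int u^k\,d\nu(u)=(k-1)\int_0^\infty\Tr\big[(V(P+t)^{-1})^k\big]\,dt$.
\end{enumerate}
\end{lemma}

\section{General principles for single-letter one-way distillable entanglement}\label{sec:general}

\subsection{States with weaker degradability}
Following \cite{ASW}, a state is \emph{less noisy at level $n$} if $I(M;B^n)\ge I(M;E^n)$ for every instrument on $A^n$. It is \emph{informationally degradable} if $I(A';B)\ge I(A';E)$ for every channel $A\to A'$.

\begin{prop}[{\cite[Propositions III.2 and III.3]{ASW}}]\label{prop:weak}
If $\rho$ is less noisy at level $n$, then $\Done(\rho^{\otimes n})=n\Done(\rho)=nI(A\rangle B)_\rho$. On tensor products of informationally degradable states, $\Done$ equals the coherent information and is therefore additive.
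\end{prop}
\begin{proof}
By \eqref{eq:value}, an instrument on $\rho^{\otimes n}$ has value $nI(A\rangle B)-I(M;B^n)+I(M;E^n)$. So the trivial instrument is optimal, and superadditivity completes the first claim.

For the second claim it is enough to show that informational degradability passes to a product of two states. Apply any channel $A_1A_2\to A'$. The system $A'B_2$ arises from $A_1$ by a channel, and $B_2$ is independent of $B_1E_1$. Hence
\[
I(A';B_1B_2)-I(A';E_1B_2)=I(A'B_2;B_1)-I(A'B_2;E_1)\ge0 .
\]
Likewise $A'E_1$ arises from $A_2$ by a channel, which gives $I(A';E_1B_2)\ge I(A';E_1E_2)$.
\end{proof}

\subsection{Mixtures with orthogonal components}\label{sec:mix}
Call a family of states on $AB$ \emph{$A$-orthogonal} if their marginals on $A$ have mutually orthogonal supports. For a word $w=(w_1,\dots,w_n)$ write $\rho_w=\bigotimes_i\rho_{w_i}$ and $p_w=\prod_ip_{w_i}$. The first assertion below, for two components, is \cite[Theorem III.4]{ASW}.

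\begin{theorem}\label{thm:main}
Let $\rho=\sum_xp_x\rho_x$ be a finite mixture of $A$-orthogonal states. If
\begin{equation}\label{eq:hyp}
\Done(\rho_w)\le\sum_i\Done(\rho_{w_i})\qquad\text{for every word }w,
\end{equation}
then
\[
D_\to(\rho)=\Done(\rho)=\sum_xp_xD_\to(\rho_x).
\]
Conversely, if all $p_x>0$ and $D_\to(\rho)=\Done(\rho)$, then \eqref{eq:hyp} holds.
\end{theorem}

One lemma suffices.

\begin{lemma}\label{lem:affine}
For $A$-orthogonal states, $\Done\big(\sum_xp_x\rho_x\big)=\sum_xp_x\Done(\rho_x)$.
\end{lemma}
\begin{proof}
An instrument acts linearly, so its value is convex in the state. This gives ``$\le$''.

For ``$\ge$'', take orthogonal projectors $\Pi_x$ on $A$ with $\sum_x\Pi_x=\I$ and $\Pi_x\rho_x=\rho_x$. Choose any instrument $\{K_{m|x}\}_m$ for each $\rho_x$. The operators $K_{m|x}\Pi_x$ form an instrument whose outcome $(x,m)$ leaves the unnormalized state $p_xK_{m|x}\rho_xK_{m|x}^\dagger$. By \eqref{eq:value}, its value is the $p$-average of the values of the chosen instruments.
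\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Distinct words of length $n$ differ at some position, so $\rho^{\otimes n}=\sum_wp_w\rho_w$ is a mixture of $A^n$-orthogonal states. Lemma~\ref{lem:affine}, applied to $\rho^{\otimes n}$ and to $\rho$, gives
\begin{equation}\label{eq:identity}
\Done(\rho^{\otimes n})-n\Done(\rho)=\sum_wp_w\Big[\Done(\rho_w)-\sum_i\Done(\rho_{w_i})\Big].
\end{equation}
Every bracket is nonnegative by superadditivity. So $\rho$ is single-letter exactly when, for every $n$, all brackets with $p_w>0$ vanish. Finally, \eqref{eq:hyp} for constant words gives $D_\to(\rho_x)=\Done(\rho_x)$, and Lemma~\ref{lem:affine} yields the stated value.
\end{proof}

\begin{remark}
Hypothesis \eqref{eq:hyp} can fail even if every component is undistillable. Smith and Yard \cite{SY} found a PPT channel and an antidegradable channel with positive joint coherent information. Their Choi states satisfy $D_\to(\rho_0)=D_\to(\rho_1)=0$. As in \cite[Section II-D]{ASW}, Alice can prepare the joint input with one Kraus operator and complete the instrument with rank-one operators, which contribute zero. So $\Done(\rho_0\otimes\rho_1)>0$. If the two states are placed on orthogonal subspaces of $A$, every mixture with positive weights has $\Done=0<D_\to$.
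\end{remark}

\subsection{A coherence bound in place of spin alignment}\label{sec:coh}
In this subsection $S(X)=-\Tr X\ln X$ for any $X\ge0$. Consider the unital channel on $\C^d\oplus\C^d=\C^2\otimes\C^d$ given by
\begin{equation}\label{eq:Phi}
\Phi\begin{pmatrix}X_{00}&X_{01}\\X_{10}&X_{11}\end{pmatrix}
=\frac1d\begin{pmatrix}\Tr(X_{00})\,\I&X_{01}^T\\X_{10}^T&\Tr(X_{11})\,\I\end{pmatrix}.
\end{equation}
A Stinespring isometry for it is given in \eqref{eq:W}. On $n$ sites, let $\Delta$ be the pinching onto the blocks $x\in\{0,1\}^n$, and define the \emph{coherence}
\[
\mc C(X)=S(\Delta X)-S(X).
\]
It is homogeneous of degree one in $X$.

\begin{prop}\label{prop:coh}
For $d\ge3$, every $n$ and every $\omega\ge0$,
\[
\mc C\big(\Phi^{\otimes n}(\omega)\big)\le\frac{n\ln2}d\,\Tr\omega .
\]
\end{prop}

The proof rests on two lemmas about a single site, in which $B'$ stands for the outputs of the other sites. For $\tau\ge0$ on $\C^d\otimes B'$ with marginal $\beta>0$ on $B'$, set
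\[
\chi(\tau)=\int u^2\,d\nu_{\tau|\I\otimes\beta}=\int_0^\infty\big\|(\beta+t)^{-1/2}\,\tau\,(\beta+t)^{-1/2}\big\|_2^2\,dt .
\]
Identity factors are omitted in products, and $\Gamma$ denotes transposition of the factor $\C^d$.

\begin{lemma}[Cost of one site]\label{lem:cost}
Let $\tau=(\tau_{yy'})_{y,y'\in\{0,1\}}\ge0$ act on $\C^2\otimes\C^d\otimes B'$, and suppose that each $\tau_{yy}$ has marginal $\beta_y>0$ on $B'$. Let $\sigma=(\Phi\otimes\mathrm{id})(\tau)$, and let $\Delta_1$ pinch the factor $\C^2$. Then
\[
S(\Delta_1\sigma)-S(\sigma)\le\frac{\ln2}d\big(\chi(\tau_{00})+\chi(\tau_{11})\big).
\]
\end{lemma}
\begin{proof}
We have $\sigma=(P+V)/d$, where $P=(\I\otimes\beta_0)\oplus(\I\otimes\beta_1)$ and $V$ is off-diagonal with blocks $\tau_{01}^\Gamma$ and $\tau_{10}^\Gamma$. The left side of the claim is $D(P+V\|P)/d$.

Conjugation by $U=\I\oplus(-\I)$ fixes $P$ and reverses the sign of $V$. Thus $-P\le V\le P$ and $D(P+V\|P)=D(P-V\|P)$. On $[-1,1]$,
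\[
\frac12\sum_\pm(1\pm u)\ln(1\pm u)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}\le u^2\ln2 .
\]
Put $T=(P+t)^{-1/2}\tau(P+t)^{-1/2}$. Lemma~\ref{lem:nu}(ii) and (iii) give
\[
D(P+V\|P)\le\ln2\int u^2\,d\nu_{V|P}=\ln2\int_0^\infty2\|T_{01}^\Gamma\|_2^2\,dt .
\]
Partial transposition preserves $\|\cdot\|_2$. Since $T\ge0$, we have $\Tr(T\,UTU)\ge0$, that is, $2\|T_{01}\|_2^2\le\|T_{00}\|_2^2+\|T_{11}\|_2^2$. Integrating over $t$ proves the claim.
\end{proof}

\begin{lemma}[Gain from a random measurement]\label{lem:gain}
Let $d\ge3$, and let $\Delta$ be the pinching of $B'$ by projectors $\Pi_x$. Let $\tau\ge0$ on $\C^d\otimes B'$ have marginal $\beta>0$, and suppose that $\Delta\tau=\sum_x\theta_x\otimes\Pi_x$ for some $\theta_x\ge0$. For a Haar-random unit vector $v\in\C^d$ put $\tau_v=\bra v\tau\ket v$. Then
\[
d\,\E\,\mc C(\tau_v)-\mc C(\beta)\ge\frac{\ln2}d\big(\chi(\tau)-\Tr\tau\big).
\]
\end{lemma}
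\begin{proof}
\textbf{Step 0: two functionals.}
Let $\nu=\nu_{\tau|\I\otimes\beta}$ and $\bar\nu=\nu_{\Delta\tau|\I\otimes\Delta\beta}$. Averaging $\tau$ over conjugation by the $d^2$ Weyl operators gives $\I\otimes\beta/d$. So $0\le\tau\le d\,\I\otimes\beta$, and $\nu$ is supported in $[0,d]$. Since $\theta_x\le(\Tr\theta_x)\I$, the measure $\bar\nu$ is supported in $[0,1]$. Define
\[
L[f]=\int f\,d\nu-\int f\,d\bar\nu,\qquad
G[f]=d\,\E\Big[\int f\,d\nu_{\tau_v|\beta}-\int f\,d\nu_{\Delta\tau_v|\Delta\beta}\Big].
\]
By Lemma~\ref{lem:nu}, both vanish on affine functions and are nonnegative on convex ones. Put
\[
\delta=L[u^2]\ge0,\qquad \varepsilon=\int u(1-u)\,d\bar\nu\ge0,\qquad\text{so that}\qquad\chi(\tau)-\Tr\tau=\delta-\varepsilon .
\]
Because $d\,\E\,\tau_v=\beta$, Lemma~\ref{lem:nu}(ii) gives $G[u\ln u]=d\,\E\,\mc C(\tau_v)-\mc C(\beta)$. We must therefore show that $G[u\ln u]\ge(\delta-\varepsilon)\ln2/d$.

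\medskip\noindent\textbf{Step 1: the third moment of $\nu$.}
Let $g(u)=(1-u)^2(d-u)$, and let $g_0$ equal $g$ on $[0,1]$ and zero on $[1,d]$. Then $g_0$ is convex, $g_0\le g$ on $[0,d]$, and $g_0=g$ on the support of $\bar\nu$. Hence $L[g]\ge L[g_0]\ge0$. Expanding $g$, this says
\begin{equation}\label{eq:L3}
L[u^3]\le(d+2)\,\delta .
\end{equation}

\medskip\noindent\textbf{Step 2: the moments after measurement.}
Put $T=(\beta+t)^{-1/2}\tau(\beta+t)^{-1/2}$, with marginal $b=\beta(\beta+t)^{-1}$ on $B'$. The average $\E\proj v^{\otimes k}$ is the sum of all permutation operators divided by $d(d+1)\cdots(d+k-1)$. Therefore
\[
d\,\E\Tr\big[\bra vT\ket v^2\big]=\frac{\Tr b^2+\Tr T^2}{d+1},\qquad
d\,\E\Tr\big[\bra vT\ket v^3\big]=\frac{\Tr b^3+3\Tr T^2b+\Tr T^3+\Tr(T^\Gamma)^3}{(d+1)(d+2)},
\]
where traces of powers of $b$ are taken over $B'$.

We integrate over $t\in(0,\infty)$. Direct calculation gives $\int\Tr b^2\,dt=2\int\Tr b^3\,dt=\Tr\tau$. Also $2\int\Tr T^2b\,dt=\chi(\tau)$, because $\frac{d}{dt}(t\Tr T^2)=2\Tr T^2b-\Tr T^2$. Write $J(\tau)=2\int\Tr(T^\Gamma)^3\,dt$. Applying Lemma~\ref{lem:nu}(iii) and subtracting the same identities for $\Delta\tau$, we get
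\begin{equation}\label{eq:G}
G[u^2]=\frac\delta{d+1},\qquad G[u^3]=\frac{3\delta+L[u^3]+J(\tau)-J(\Delta\tau)}{(d+1)(d+2)} .
\end{equation}

Transposing $\theta_x$ does not change its spectrum, so $J(\Delta\tau)=\int u^3\,d\bar\nu$. For $J(\tau)$ we use the following consequence of Cauchy--Schwarz, checked in Appendix~\ref{app:cubic}:
\begin{equation}\label{eq:cubic}
\Tr(T^\Gamma)^3\le\Tr T^2b-\frac{\Tr b^3-2\Tr T^2b+\Tr T^3}{d-1}.
\end{equation}
It integrates to $J(\tau)\le\int q\,d\nu$, where $q(u)=u^2-u(1-u)^2/(d-1)$. On $[0,1]$ we have $q(u)-u^3\le u(1-u)$. Hence $J(\tau)-J(\Delta\tau)\le L[q]+\varepsilon$. By \eqref{eq:L3},
\[
L[u^3]+L[q]=\frac{(d-2)L[u^3]+(d+1)\delta}{d-1}\le\frac{d^2+d-3}{d-1}\,\delta\le(d+2)\,\delta .
\]
So the numerator of $G[u^3]$ in \eqref{eq:G} is at most $(d+5)\delta+\varepsilon$.

\medskip\noindent\textbf{Step 3: comparison with a cubic.}
The function $u\ln u-2u^2+\frac23u^3$ is convex, since its second derivative is $(1-2u)^2/u$. Thus
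\[
G[u\ln u]\ge2G[u^2]-\tfrac23G[u^3]\ge\frac{(4d+2)\,\delta-2\varepsilon}{3(d+1)(d+2)} .
\]
Multiplied by $d$, the coefficient of $\delta$ is $\frac23\cdot\frac d{d+2}\cdot\frac{2d+1}{d+1}$. This increases with $d$ and equals $0.7>\ln2$ at $d=3$. Multiplied by $d$, the coefficient of $-\varepsilon$ is less than $\frac23<\ln2$. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coh}]
We use induction on $n$, the case $n=0$ being trivial. By continuity we may take $\omega>0$. Put $\tau=(\mathrm{id}\otimes\Phi^{\otimes(n-1)})(\omega)$, which is positive definite because $\Phi$ is unital. In the notation of Lemma~\ref{lem:cost}, $\sigma=\Phi^{\otimes n}(\omega)$ and $\Delta_1\sigma=\bigoplus_y(\I/d)\otimes\beta_y$.

The diagonal blocks of $\Phi$ are completely depolarizing, so Lemma~\ref{lem:gain} applies to $\tau_{00}$ and $\tau_{11}$. The two lemmas give
\begin{align*}
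\mc C(\sigma)=S(\Delta_1\sigma)-S(\sigma)+\sum_y\mc C(\beta_y)
&\le\sum_y\Big[\frac{\ln2}d\chi(\tau_{yy})+\mc C(\beta_y)\Big]\\
&\le\frac{\ln2}d\Tr\omega+\sum_yd\,\E\,\mc C\big(\bra v\tau_{yy}\ket v\big).
\end{align*}
Now $\bra v\tau_{yy}\ket v=\Phi^{\otimes(n-1)}(\bra v\omega_{yy}\ket v)$, and $\sum_yd\,\E\Tr\bra v\omega_{yy}\ket v=\Tr\omega$. By the induction hypothesis, the last sum is at most $\frac{(n-1)\ln2}{d}\Tr\omega$.
\end{proof}

\section{Explicit non-degradable examples}\label{sec:examples}

\subsection{An amplitude damping state mixed with a product state}
For $s\in[0,1]$, the $3\times3$ example of \cite{ASW} is $\rho(s)=\frac23\rho_0+\frac13\proj{22}$, where
\[
\rho_0=\tfrac12\proj\xi+\tfrac{1-s}2\proj{02},\qquad\ket\xi=\sqrt s\,\ket{00}+\ket{12}.
\]
The two components are $A$-orthogonal. The state $\rho_0$ is the Choi state of an amplitude damping channel, so it is degradable or antidegradable. Hence $\Done(\rho_0^{\otimes k})=k\max\{I(A\rangle B)_{\rho_0},0\}$ by \cite[Proposition 2.4 and Lemma 2.5]{LDS}. Pure product factors do not change $\Done$, so \eqref{eq:hyp} holds. Theorem~\ref{thm:main} recovers
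\[
D_\to(\rho(s))=\Done(\rho(s))=\tfrac23\max\big\{h(\tfrac s2)-h(\tfrac{1+s}2),\,0\big\}.
\]

\subsection{Generalized direct sum states and channels}
Let $0\le i<d_0$ and $0\le j<d_1$. Label a basis of $A=\C^{d_0}\oplus\C^{d_1}$ by $\ket{0,i},\ket{1,j}$, and a basis of $B=\C^{d_1}\oplus\C^{d_0}$ by $\ket{0,j},\ket{1,i}$. The state of \cite[Proposition IV.3]{ASW} is
\begin{equation}\label{eq:gds}
\rho=\frac1{d_0d_1}\sum_{i,j}\proj{\psi_{ij}},\qquad
\ket{\psi_{ij}}=\frac{\ket{0,i}\ket{0,j}+\ket{1,j}\ket{1,i}}{\sqrt2}.
\end{equation}
Define maps into $E=\C^{d_0}\otimes\C^{d_1}$ by $\mc N_0(\omega)=\omega\otimes\I/d_1$ and $\mc N_1(\omega)=\I/d_0\otimes\omega$. For $x\in\{0,1\}^n$ put $\mc N_x=\bigotimes_k\mc N_{x_k}$. The proof in \cite{ASW} uses the following case of Conjecture III.7 there.

\begin{conjecture}[Spin alignment]\label{conj}
For every $n$ and every distribution $p$ on $\{0,1\}^n$, the entropy of $\sum_xp_x\mc N_x(\omega_x)$ is smallest when each state $\omega_x$ equals $\proj{0\cdots0}$.
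\end{conjecture}

\begin{theorem}\label{thm:gds}
Let $\rho$ be the state \eqref{eq:gds}.
\begin{enumerate}
\item[(a)] If $d_0=d_1=d\ge3$, then $D_\to(\rho)=\Done(\rho)=1/d$. The channel \eqref{eq:Phi} then has quantum capacity $\mc Q(\Phi)=\mc Q^{(1)}(\Phi)=1/d$.
\item[(b)] For any $d_0,d_1$ for which Conjecture~\ref{conj} holds,
\[
D_\to(\rho)=\Done(\rho)=r,\qquad r:=\frac{d_0+d_1}{2d_0d_1}\,h\Big(\frac{d_0}{d_0+d_1}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 0: the channel picture.}
Define an isometry into $BE$ by
\begin{equation}\label{eq:W}
W\ket{0,i}=\frac1{\sqrt{d_1}}\sum_j\ket{0,j}_B\ket{i,j}_E,\qquad
W\ket{1,j}=\frac1{\sqrt{d_0}}\sum_i\ket{1,i}_B\ket{i,j}_E .
\end{equation}
For $d_0=d_1$ it dilates $\Phi$. Applying $W$ to the second half of $\ket\varphi=\sum_y(2d_y)^{-1/2}\sum_k\ket{y,k}\ket{y,k}$ gives a purification of $\rho$.

An instrument on $A^n$ therefore prepares an ensemble $\{\lambda_m,\omega^{(m)}\}$ of inputs to $W^{\otimes n}$, whose average is the marginal of $\varphi^{\otimes n}$. By \eqref{eq:value} its value is $\sum_m\lambda_mI_c(\omega^{(m)})$, where $I_c=S(B^n)-S(E^n)$.

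Suppose an input $\omega$ has diagonal blocks $p_x\omega_x$ with $\omega_x$ normalized. Then $E^n$ is in the state $\sum_xp_x\mc N_x(\omega_x)$. Pinching $B^n$ cannot lower its entropy, and it yields a state that has weight $p_x$ on block $x$ and is maximally mixed within each block.

\medskip\noindent\textbf{Step 1: the lower bound.}
Use the instrument of \cite{ASW}, $K_{ij}=d_1^{-1/2}\proj{0,i}+d_0^{-1/2}\proj{1,j}$. It prepares the inputs $\frac12(\proj{0,i}+\proj{1,j})$. They all have the same $I_c$, so take $i=j=0$.

Let $X$ be a uniform bit, and draw $Y$ from the diagonal of $\mc N_X(\proj0)$. Then $S(B)=H(XY)$ and $S(E)=H(Y)$. The variable $Y$ determines $X$ unless $Y=(0,0)$. That event has probability $\frac1{2d_1}+\frac1{2d_0}$, and given it, $X=0$ has probability $d_0/(d_0+d_1)$. Thus $\Done(\rho)\ge H(X|Y)=r$. For $d_0=d_1=d$ we have $r=1/d$.

\medskip\noindent\textbf{Step 2: the upper bound in (a).}
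Take any input state $\omega$. By concavity of entropy, the $\omega_x$ can be replaced by pure states $\zeta_x$ without increasing $S(E^n)$. The pure input $\ket\zeta=\sum_x\sqrt{p_x}\ket{\zeta_x}$ has exactly these diagonal blocks. Since it is pure, its output $\sigma=\Phi^{\otimes n}(\zeta)$ has the same entropy as its environment. Moreover $\Delta\sigma=\Delta\Phi^{\otimes n}(\omega)$. Proposition~\ref{prop:coh}, converted to bits, gives
\[
I_c(\omega)\le S(\Delta\sigma)-S(\sigma)\le n/d .
\]
This bounds both $\Done(\rho^{\otimes n})$ and $\mc Q^{(1)}(\Phi^{\otimes n})=\max_\omega I_c(\omega)$. Part (a) follows from Step 1, \eqref{eq:DW}, and the capacity formula $\mc Q(\Phi)=\lim_n\frac1n\mc Q^{(1)}(\Phi^{\otimes n})$ \cite{Devetak}.

\medskip\noindent\textbf{Step 3: the upper bound in (b).}
Given $M=m$, draw $X^n$ from the block weights of $\omega^{(m)}$. Then draw each $Y_k$ from $X_k$ independently, as in Step 1. Averaged over $m$, the string $X^n$ is uniform. Step 0 gives $S(B^n|M)\le H(X^nY^n|M)$, and Conjecture~\ref{conj} gives $S(E^n|M)\ge H(Y^n|M)$. So the value of the instrument is at most
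\[
H(X^n|Y^nM)\le H(X^n|Y^n)=nr .\qedhere
\]
\end{proof}

\section{Conclusion and Outlook}
The theorem on orthogonal mixtures reduces to the identity \eqref{eq:identity}: the failure of additivity for the mixture is the average of the failures for products of its components. For generalized direct sum states with equal blocks of dimension at least three, a bound on output coherence does the work previously assigned to spin alignment.

The second argument has two limits. Lemma~\ref{lem:cost} is tight on the optimal input because the two blocks have equal dimension, and we have no tight substitute for $d_0\ne d_1$. For $d=2$, the constant obtained in the proof of Lemma~\ref{lem:gain} is too small. In both cases our result remains conditional on Conjecture~\ref{conj}.

\appendix

\subsection{Proof of Lemma~\ref{lem:nu}}\label{app:nu}
The function $a\mapsto\Tr(V-aP)_+$ is convex. It vanishes for $a\ge a_1$ and equals $\Tr V-a\Tr P$ for $a\le a_0$. Let $\nu$ be its distributional second derivative. Then $\nu$ is positive, has the stated support, mass and first moment, and satisfies $\Tr(V-aP)_+=\int(u-a)_+\,d\nu$. By scaling and the identity $z_+-(-z)_+=z$,
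\begin{equation}\label{eq:plus}
\Tr(cP+sV)_+=\int(c+su)_+\,d\nu(u)\qquad\text{for all }c,s\in\mathbb R .
\end{equation}

(i) Pinching preserves the trace and does not increase the trace of the positive part. So the claim holds for $f(u)=(u-a)_+$, and with equality for affine $f$. A continuous convex function on $[a_0,a_1]$ is a uniform limit of nonnegative combinations of such functions.

(ii) If $X=cP+sV\ge0$, then \eqref{eq:plus} applied to $-X$ shows that $c+su\ge0$ on the support of $\nu$. Insert \eqref{eq:plus} into \eqref{eq:frenkel} and exchange the integrals. The integrand becomes the right side of \eqref{eq:frenkel} for the scalars $c+su$ and $1$, which is $(c+su)\ln(c+su)$.

(iii) The derivative of $\ln$ at $X>0$ in the direction $V$ is $\int_0^\infty(X+t)^{-1}V(X+t)^{-1}dt$. Differentiating (ii) twice in $s$, with $c=1$ and $s$ small, therefore gives
\[
\int_0^\infty\Tr\big[(V(P+sV+t)^{-1})^2\big]\,dt=\int\frac{u^2}{1+su}\,d\nu(u).
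\]
The value at $s=0$ is the case $k=2$, and the derivative at $s=0$ is the case $k=3$. \qed

\subsection{The cubic trace inequality}\label{app:cubic}
We prove \eqref{eq:cubic} for any $T\ge0$ on $\C^d\otimes B'$ with marginal $b$ on $B'$. Write $T=Z^\dagger Z$ with a block row $Z=(Z_1,\dots,Z_d)$. Then $T_{jk}=Z_j^\dagger Z_k$ and $b=\sum_jZ_j^\dagger Z_j$. Put
\[
F_{jki}=Z_jZ_k^\dagger Z_i-Z_iZ_k^\dagger Z_j .
\]
Expanding the squares gives
\[
\frac12\sum_{i,j,k}\|F_{jki}\|_2^2=\sum_{i,k}\Tr(T_{ik}\,b\,T_{ki})-\sum_{i,j,k}\Tr(T_{ik}T_{ji}T_{kj})=\Tr T^2b-\Tr(T^\Gamma)^3 .
\]
The sum $\sum_{i\ne j}F_{jii}=Z_jb-ZZ^\dagger Z_j$ is the $j$-th block of $Z(\I\otimes b-T)$. By Cauchy--Schwarz and $F_{iij}=-F_{jii}$,
\[
\Tr b^3-2\Tr T^2b+\Tr T^3=\|Z(\I\otimes b-T)\|_2^2\le(d-1)\sum_j\sum_{i\ne j}\|F_{jii}\|_2^2\le\frac{d-1}2\sum_{i,j,k}\|F_{jki}\|_2^2 .
\]
The last two displays give \eqref{eq:cubic}. \qed

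\end{document}
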